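# Slow errors can reflect biases when there are more than two alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large group of independent drift-diffusion agents choosing between two alternatives, the last deciders forget their initial biases. We ask whether this remains true with $k\ge3$ alternatives, when each agent waits until one alternative leads all others by a threshold. For agents that differ only in their biases, drawn from a compactly supported law, we find the large population limit of the last deciders' choice probabilities at all but at most $k-2$ values of the threshold. The limiting accuracy is independent of bias, but the errors undergo a transition. Below a critical threshold, all wrong alternatives are equally likely. Above it, agents with a common bias choose the wrong alternatives with probabilities ranked exactly as in that bias. The critical threshold is determined by Dirichlet eigenvalues and is bounded above and below uniformly in $k$. For ideal observers with a common prior, late errors become proportional to the square root of the prior as the threshold grows.

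---

Drift-diffusion models describe how prior beliefs and noisy evidence combine to produce a choice [1]. Linn, Lawley, Karamched, Kilpatrick and Josić [2] used them to relate bias to decision order in a large group. They found that the first deciders follow their biases, while the last deciders behave as if started from a quasi-stationary distribution that carries no trace of those biases. They extended the second conclusion to multiple alternatives by an eigenfunction expansion, which applies when beliefs are confined to a bounded domain such as a triangle.

An agent who insists on a clear winner is not confined to a bounded domain. Two alternatives can remain tied while a third falls arbitrarily far behind. This happens under the max-versus-next rule, a standard and asymptotically optimal multi-alternative version of the sequential probability ratio test [3–5]. Do the slowest agents who use this rule still forget their biases?

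We show that the answer depends on how much evidence they demand. At low thresholds, a slow agent keeps every alternative in contention and forgets its bias. At high thresholds, it discards all but one rival of the correct alternative, and its bias influences which rival remains.

Related phenomena are known in other settings. Foley and McDonald [6] constructed a Markov chain on a hub with two spokes whose law, conditioned on long survival, depends on the starting state. Puchała and Rolski [7] found that drifting Brownian particles form clusters that govern the tail of their collision time. A sufficiently strong drift can delocalize a bound state [8]. For $k=3$ our domain is the Y-shaped waveguide, whose bound state is well known [9, 10]. To our knowledge, neither the exact survival asymptotics for the max-versus-next rule nor the transition they imply has been obtained before.

***Model description.*** Each of $N$ independent agents chooses among $H_1,\dots,H_k$, where $k\ge3$ and $H_1$ is correct. The belief $X=(X_1,\dots,X_k)$ of a generic agent obeys

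$$
dX=\mu\,\mathbf e_1\,dt+\sqrt D\,dW,\qquad \mu,D>0,\tag{1}
$$

where $W$ is a standard Brownian motion in $\mathbb R^k$. The agent decides at the first time $\tau$ at which one coordinate exceeds all others by $\theta$. Its decision $d$ is the corresponding alternative. With two alternatives, $X_1-X_2$ would follow the model of [2]. For an ideal observer $\mu=D$, the $X_i$ are log posterior probabilities up to a common shift, and $e^\theta$ is the odds required against the runner-up.

We measure beliefs in units of $\theta$ and time in units of $\theta^2/D$. The threshold and the noise amplitude then equal one, and the drift is

$$
a=\mu\theta/D .
$$

Write $y_{(1)}\ge y_{(2)}\ge\cdots$ for the ranked coordinates of $y$. With $r$ alternatives, an agent remains undecided in

$$
\Omega_r=\{y\in\mathbb R^r:\ y_{(1)}-y_{(2)}<1\}.
$$

Only differences of beliefs matter, so we also use the cross-section $\omega_r=\Omega_r\cap\{\sum_iy_i=0\}$. Initial biases are drawn independently from a law $\nu$ with compact support in $\Omega_k$. As in [2], $n(j)$ is the index of the $j$th agent to decide. We study

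$$
\Pi_i=\lim_{N\to\infty}\mathbb P\big(d_{n(N-j)}=H_i\big),\qquad j\ge0\text{ fixed}.\tag{2}
$$

All results below are proved in the Supplemental Material (SM).

***Late deciders choose from a shortlist.*** Let $\lambda_r$ be the bottom of the Dirichlet spectrum of $-\frac12\Delta$ on $\omega_r$. We show that it is an eigenvalue with a positive eigenfunction $\psi_r$. Set

$$
\Lambda_r=\lambda_r+\frac{a^2}{2}\Big(1-\frac1r\Big),\qquad 2\le r\le k.\tag{3}
$$

One can read $\Lambda_r$ as the cost per unit time of keeping $r$ alternatives in contention. The first term decreases with $r$, because more contenders make a clear lead easier to avoid. The second increases, because more wrong alternatives must keep pace with the correct one.

The minimizer $m$ of $\Lambda_r$ is unique except at no more than $k-2$ values of $a$. **We exclude these exceptional values throughout.** The limits in Eq. (2) then exist, do not depend on $j$, and equal

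$$
\Pi_1=\alpha_m,\qquad \Pi_i=\frac{1-\alpha_m}{m-1}\sum_{S\ni i}w_S\quad(i\ne1).\tag{4}
$$

Here $S$ ranges over *shortlists*, the $m$-element subsets of $\{1,\dots,k\}$ that contain $1$. The number $\alpha_m$ is the accuracy of an agent who faces only $m$ alternatives and starts from the density proportional to $e^{ay_1}\psi_m(y)$ on $\omega_m$. The weights sum to one and satisfy

$$
w_S\propto\int e^{-ax_1}h_S(x)\,\nu(dx),\tag{5}
$$

with positive functions $h_S$ constructed in the SM. Bias therefore enters only through the choice of shortlist, and it has no effect on the limiting accuracy.

***Late errors reflect bias above a critical threshold.*** Define

$$
a_k=\min_{2\le r<k}\sqrt{\frac{2(\lambda_r-\lambda_k)}{1/r-1/k}}.
$$

Then $m=k$ for $a<a_k$, and $m<k$ for $a>a_k$. For every $k\ge3$,

$$
\frac18<a_k\le\frac{\sqrt3\,\pi}{2},\qquad\text{and moreover}\qquad a_3\ge\sqrt3.\tag{6}
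$$

For an ideal observer with three alternatives, the critical odds thus lie between $5.6:1$ and $15.2:1$.

If $a<a_k$, there is only one shortlist, and $\Pi_2=\dots=\Pi_k$ for every $\nu$. The conclusion of [2] then holds even though the domain is unbounded. If $a>a_k$ and all agents start at $x$, then for any two wrong alternatives $H_i$ and $H_l$,

$$
\Pi_i>\Pi_l\quad\Longleftrightarrow\quad x_i>x_l.\tag{7}
$$

The entire initial ranking of the wrong alternatives can then be recovered from the law of the last decision.

***At high thresholds, late deciders outperform unbiased agents.*** If $a>\sqrt3\pi/2$, then $a$ is not exceptional and $m=2$, whatever the number of alternatives. In this case

$$
\Pi_1=\frac1{1+e^{-a}}>\mathbb P\big(d=H_1\mid X(0)=0\big).\tag{8}
$$

The last deciders are as accurate as an unbiased agent facing only two alternatives. Their errors can nevertheless be extremely biased: for any $i\neq1$, a suitable initial belief makes $\Pi_i/(1-\Pi_1)$ arbitrarily close to one.

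***As the threshold grows, half of the bias survives.*** Suppose that all agents start at $x$, with $x_{(1)}-x_{(k)}\le1-\varepsilon$ for a fixed $\varepsilon>0$. Uniformly in such $x$, for $i\ne1$,

$$
\frac{\Pi_i}{1-\Pi_1}\sim\frac{e^{ax_i/2}\cos\frac{\pi(x_1-x_i)}2}{\sum_{l\ne1}e^{ax_l/2}\cos\frac{\pi(x_1-x_l)}2}\qquad\text{as }a\to\infty.\tag{9}
$$

The limit $N\to\infty$ is taken first. Ideal observers with a fixed positive prior $(b_1,\dots,b_k)$ have $a=\theta$ and $x_i=\theta^{-1}\ln b_i$, so

$$
\frac{\Pi_i}{1-\Pi_1}\to\frac{\sqrt{b_i}}{\sum_{l\ne1}\sqrt{b_l}}\qquad\text{as }\theta\to\infty.\tag{10}
$$

In this limit, the last decision retains exactly half of the prior log odds between any two wrong alternatives.

***Discussion.*** With two alternatives, a choice distribution is determined by its accuracy. With more alternatives, accuracy can be free of bias while the choices are not. For ideal observers who share a prior and demand odds of $16:1$ or more, waiting for the slowest member of a large group removes the effect of the prior on how often that member errs. It does not remove the effect on which error is made.

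We have not treated the exceptional values of $a$, which include $a_k$ and lie in $[a_k,\sqrt3\pi/2]$. Eq. (4) covers intermediate shortlists, $2<m<k$, but we have not determined whether they occur. That depends on the convexity of $\lambda_r$ as a function of $1/r$. For $k=3$, the results cover every $a\ne a_3$.

---

# Supplemental Material

## 1. Mathematical preliminaries

For a vector $y$, define the gaps, spreads and leading averages

$$
g_r=y_{(r)}-y_{(r+1)},\qquad s_r=y_{(1)}-y_{(r)},\qquad A_r=\frac{y_{(1)}+\dots+y_{(r)}}r .
$$

These functions are Lipschitz, and $|\nabla A_r|^2=1/r$ almost everywhere. We write $\bar y$ for the average of the coordinates of $y$, and $y_S$ for the coordinates indexed by $S$. A set $S$ *leads* at $y$ if $\min y_S>\max y_{S^c}$. The full set always leads. Functions on $\omega_r$ are extended to $\Omega_r$ by invariance under common shifts. The bottom of the Dirichlet spectrum on $\Omega_r\cong\omega_r\times\mathbb R$ is also $\lambda_r$.

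Let $B$ be a driftless standard Brownian motion. In expectations involving $B$, the symbol $\tau$ denotes its exit time. Define the killed semigroup on $\Omega_r$,

$$
K^{(r)}_tf(x)=\mathbb E_x[f(B(t));\ \tau>t],\qquad K_t=K_t^{(k)}.
$$

We use the standard facts that the Dirichlet heat kernel of a connected open set is strictly positive and is bounded by the Gaussian kernel. The sets $\Omega_r$ and $\omega_r$ are star-shaped, and hence connected.

Let $p_i(y)$ be the probability that an agent starting at $y$ chooses $H_i$. For $S\ni1$, let $p_i^S(y_S)$ be the same probability when only the alternatives in $S$ are present. Since $a>0$, agents decide in finite time. The Markov property and the Cameron–Martin formula give

$$
\mathbb P_x(\tau>t,\ d=H_i)=e^{-ax_1-a^2t/2}\,K_t[e^{ay_1}p_i](x).\tag{S1}
$$

It is convenient to set

$$
\gamma_r=\frac{a^2}{2r}-\lambda_r=\frac{a^2}2-\Lambda_r.
$$

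Constants denoted by $C$ may change from line to line. They never depend on time or on the starting point.

The following variant of the late decider theorem in [2] requires no asymptotics for densities.

**Proposition 1.** *Suppose that $\tau$ is finite and has a continuous law with unbounded support. If $\mathbb P(d=H_i\mid\tau>t)\to\Pi_i$ as $t\to\infty$, then Eq. (2) holds for every fixed $j\ge0$.*

The proofs of all numbered statements are in Section 8.

## 2. Some spectral estimates

**Proposition 2.** *We have $\lambda_2=\pi^2/4$ and $\lambda_2-\lambda_3\ge1/4$. For every $r\ge2$,*

$$
\lambda_r\ge\frac{\pi^2}8\,\frac r{r-1},\qquad \lambda_r-\lambda_{r+1}\ge\frac1{100(r-1)^2}.
$$

We next divide the domain according to the number of alternatives in contention. The construction is modeled on the convex functions of Graf and Yafaev in many-body scattering theory [11, 12]. For $L\ge1$, let

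$$
\rho(y)=a\max_{2\le r\le k}\Big(A_r(y)+\frac{Lr}2\Big).
$$

Let $R_r\subset\Omega_k$ be the set on which $r$ is the largest maximizer. Then $\nabla\rho=a\nabla A_r$ almost everywhere on $R_r$. The difference $\rho-ay_{(1)}$ is bounded on $\Omega_k$, because $A_r\le y_{(1)}<A_2+\frac12$.

**Lemma 3.** *Let $k\ge2$. On $R_r$ we have $s_r<k^2L$. There is a constant $C_k$, depending only on $k$, such that*

$$
\frac12\int|\nabla v|^2\ge\sum_{r=2}^k\Big(\lambda_r-\frac{C_k}{L^2}\Big)\int_{R_r}v^2\tag{S2}
$$

*for $v\in H_0^1(\Omega_k)$. The same inequality holds on $\omega_k$. Moreover, $\lambda_k$ is a simple eigenvalue on $\omega_k$. Its $L^2$-normalized positive eigenfunction $\psi_k$ is bounded and permutation symmetric.*

## 3. Long-time asymptotics

We begin with the case in which all alternatives stay in contention. On $\Omega_m$, define

$$
\varphi(y)=e^{a\bar y}\psi_m(y).
$$

The average $\bar B$ has variance $t/m$ and is independent of the coordinate differences. Hence $K_t^{(m)}\varphi=e^{\gamma_mt}\varphi$.

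**Theorem 4.** *Suppose that $\gamma_m>\gamma_r$ for $2\le r<m$. Then $e^{ay_{(1)}}\psi_m$ is integrable on $\omega_m$. For every $\delta>0$,*

$$
K_t^{(m)}[e^{ay_{(1)}}](x)\le Ce^{\gamma_mt}e^{ax_{(1)}+\delta s_m(x)}\qquad(t\ge0,\ x\in\Omega_m).\tag{S3}
$$

*If $f=e^{ay_1}F$, with $F$ bounded, measurable and invariant under common shifts, then*

$$
e^{-\gamma_mt}K_t^{(m)}f(x)\to\varphi(x)\int_{\omega_m}\psi_mf\qquad\text{as }t\to\infty.\tag{S4}
$$

From now on, $m$ is the unique maximizer of $\gamma_r$ over $2\le r\le k$, and $\gamma=\gamma_m$. When $m<k$, the next lemma controls configurations in which the leading $m$ alternatives are not well separated from the rest.

**Lemma 5.** *Suppose that $m<k$. There are $\delta\in(0,a)$ and $\eta>0$ such that the weights*

$$
G=e^{ay_{(1)}+\delta s_m-\delta g_m},\qquad \widehat G=e^{\delta s_m}G
$$

*satisfy $K_tG\le Ce^{(\gamma-\eta)t}\,\widehat G$ on $\Omega_k$ for all $t\ge0$.*

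For any $m$-element set $S$, define

$$
h_S^0(y)=\varphi(y_S)\mathbf 1\{S\text{ leads at }y\},\qquad h_S^t=e^{-\gamma t}K_th_S^0 .
$$

**Theorem 6.** *The limit $h_S=\lim_{t\to\infty}h_S^t$ exists, is positive on $\Omega_k$, and satisfies $K_1h_S=e^\gamma h_S$. As $t\to\infty$,*

$$
e^{\Lambda_mt}\,\mathbb P_x(\tau>t,\ d=H_i)\to e^{-ax_1}\sum_{S\ni1,\ |S|=m}h_S(x)\int_{\omega_m}e^{ay_1}\psi_m\,p_i^S ,\tag{S5}
$$

*where the coordinates in each integral are indexed by $S$. The left side is bounded uniformly for $t\ge0$ and $x$ in compact sets. If $m<k$, then also*

$$
|h_S-h_S^0|\le C\widehat G.\tag{S6}
$$

## 4. Proof of Eqs. (4)–(6) in main text

Integrate Eq. (S5) against $\nu$, using bounded convergence, and divide by the sum over $i$. This gives

$$
\mathbb P(d=H_i\mid\tau>t)\to\sum_Sw_S\,\frac{\int e^{ay_1}\psi_m\,p_i^S}{\int e^{ay_1}\psi_m},
$$

with $w_S$ as in Eq. (5). The fraction equals $\alpha_m$ for $i=1$ and zero for $i\notin S$. By symmetry, it equals $(1-\alpha_m)/(m-1)$ for $i\in S\setminus\{1\}$.

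The law of $\tau$ has no atoms, since $\mathbb P(g_1(X(t))=1)=0$ for each $t$. Its support is unbounded by Theorem 6. Proposition 1 now yields Eq. (4).

The $\Lambda_r$ are $k-1$ affine functions of $a^2$ with distinct slopes. Their minimizer is therefore unique except at no more than $k-2$ values of $a$. By the definition of $a_k$, the unique minimizer is $k$ when $a<a_k$, and $k$ is not a minimizer when $a>a_k$.

Proposition 2 gives

$$
\lambda_r-\lambda_k\ge\frac1{100}\sum_{l=r}^{k-1}\frac1{l(l+1)}=\frac1{100}\Big(\frac1r-\frac1k\Big).
$$

Thus $a_k^2\ge1/50>1/64$. Also, $a_3^2=12(\lambda_2-\lambda_3)\ge3$. Finally, for $r\ge3$,

$$
\Lambda_r-\Lambda_2\ge\frac{r-2}{4r}\Big(a^2-\frac{\pi^2r}{2(r-1)}\Big),
$$

which is positive if $a^2>3\pi^2/4$. For such $a$ the unique minimizer is $m=2$. This completes the proof of Eq. (6).

## 5. Late errors follow the initial ranking

Let $m<k$, and fix distinct $i,l\ne1$. Take a shortlist $S$ that contains $i$ but not $l$. One exists because $2\le m<k$. Let $S'$ be obtained from $S$ by replacing $i$ with $l$. We claim that

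$$
h_S>h_{S'}\quad\text{on}\quad\Omega^+=\Omega_k\cap\{y_i>y_l\}.\tag{S7}
$$

The function $h_S^0-h_{S'}^0$ is odd under the exchange of $y_i$ and $y_l$. It is nonnegative on $\Omega^+$, where $S'$ cannot lead. By the reflection principle, $K_t$ acts on odd functions as the semigroup $K_t^+$ of Brownian motion killed on leaving $\Omega^+$. Consequently, on $\Omega^+$,

$$
h_S-h_{S'}\ge0,\qquad h_S-h_{S'}=e^{-\gamma}K_1^+(h_S-h_{S'}).
$$

Now keep $y_S$ in a small closed ball in $\Omega_m$ and send the other coordinates to $-\infty$. Then $\widehat G\to0$ uniformly, so Eq. (S6) gives

$$
h_S(y)-\varphi(y_S)\to0,\qquad h_{S''}(y)\to0\quad\text{for all }S''\ne S.\tag{S8}
$$

Hence $h_S-h_{S'}>0$ on an open subset of $\Omega^+$. The set $\Omega^+$ is connected, since scaling moves each of its points into a half-ball at the origin. The kernel of $K_1^+$ is therefore positive, and Eq. (S7) follows.

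Suppose that all agents start at $x$ with $x_i>x_l$. By Eqs. (4), (5) and (S7),

$$
\Pi_i-\Pi_l=\frac{1-\alpha_m}{m-1}\sum_{S\ni i,\ S\not\ni l}(w_S-w_{S'})>0.
$$

Here we used $\alpha_m<1$, which is shown in the next section. If $x_i=x_l$, symmetry gives $\Pi_i=\Pi_l$. This proves Eq. (7). When $m=2$, Eq. (S8) also shows that $\Pi_i/(1-\Pi_1)=w_{\{1,i\}}$ can be made arbitrarily close to one.

## 6. Accuracy of the slowest deciders

Consider an agent with $r$ alternatives whose initial law is proportional to $e^{ay_1}\xi(dy)$, where the measure $\xi$ is permutation symmetric. Apply Girsanov's theorem at time $\tau$ and average over permutations of the coordinates. This gives

$$
\frac{\mathbb P(d\ne H_1)}{\mathbb P(d=H_1)}=\frac{\int\mathbb E_y\big[e^{-a^2\tau/2}\sum_{l=2}^re^{aB_{(l)}(\tau)};\ \tau<\infty\big]\,\xi(dy)}{\int\mathbb E_y\big[e^{-a^2\tau/2}e^{aB_{(1)}(\tau)};\ \tau<\infty\big]\,\xi(dy)}.
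$$

Since $B_{(2)}(\tau)=B_{(1)}(\tau)-1$, the term $l=2$ contributes exactly $e^{-a}$. Any further terms are positive. The accuracy therefore equals $(1+e^{-a})^{-1}$ if $r=2$, and is strictly smaller if $r\ge3$.

Taking $r=m$ and $\xi(dy)=\psi_m\,dy$ shows that $\alpha_m<1$ and that $\alpha_2=(1+e^{-a})^{-1}$. Taking $r=k$ and $\xi=\delta_0$ gives the inequality in Eq. (8).

## 7. Large thresholds

We prove Eq. (9). Let $a\ge6$, so that $m=2$, and let $S=\{1,i\}$. Put $c(z)=\cos(\pi z/2)\mathbf 1\{|z|<1\}$. Then $\psi_2(y_S)=c_0\,c(y_1-y_i)$ for a normalizing constant $c_0$.

Let $\widetilde{\mathbb P}$ give drift $a/2$ to both $B_1$ and $B_i$. By the Cameron–Martin formula,

$$
h_S^t(x)=c_0e^{a(x_1+x_i)/2}I_t,\qquad I_t=\widetilde{\mathbb E}_x\big[e^{\lambda_2t}c(Y_t);\ \tau>t,\ S\text{ leads at }B(t)\big],
$$

where $Y=B_1-B_i$. Under $\widetilde{\mathbb P}$, the process $Y$ is driftless with variance $2t$. Thus $e^{\lambda_2t}c(Y_t)$, stopped when $|Y|$ reaches one, is a martingale. For $l\notin S$, write

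$$
Z_l(t)=B_l(t)-\tfrac12\big(B_1(t)+B_i(t)\big)=Z_l(0)+M_l(t)-\tfrac a2t .
$$

The $M_l$ are centered Brownian motions with variance $3t/2$, jointly independent of $Y$. By assumption, $Z_l(0)\le1-\varepsilon$.

Let $\sigma$ be the last time at which $M_l(t)+\frac32\ge\frac a2t$ for some $l$. After $\sigma$, every $Z_l$ is below $-\frac12$. The maximal inequality for the martingales $e^{aM_l/3-a^2t/12}$ gives

$$
\widetilde{\mathbb P}(\sigma>t)\le ke^{a/2-a^2t/12}.
$$

Since $a^2/12\ge3>\lambda_2$, the variable $e^{\lambda_2\sigma}(1+\sqrt\sigma)$ is integrable. If the same $M_l$ are used for all $a$, then $\sigma\downarrow0$ almost surely as $a\uparrow\infty$.

*Upper bound.* After time $\sigma$, the inequality $|Y|\ge1$ would force a decision. Survival to time $t$ therefore requires $|Y|<1$ on $(\sigma,t]$. Condition on $\sigma$, which is independent of $Y$, and use the martingale above. The event $\{\sigma\ge t\}$ contributes at most $\widetilde{\mathbb E}[e^{\lambda_2\sigma};\sigma\ge t]$, which tends to zero. Since $c$ has Lipschitz constant $\pi/2$,

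$$
\lim_{t\to\infty}I_t\le\widetilde{\mathbb E}\big[e^{\lambda_2\sigma}c(Y_\sigma)\big]\le\widetilde{\mathbb E}\big[e^{\lambda_2\sigma}\big(c(Y_0)+\pi\sqrt\sigma\big)\big].
$$

By dominated convergence, the right side is $c(Y_0)+o(1)$ as $a\to\infty$, uniformly in $x$.

*Lower bound.* Suppose that $|Y|<1$ on $[0,t]$, that every $Z_l$ stays below one forever, and that $\sigma<t$. Then no coordinate leads by one up to time $t$, and $S$ leads at time $t$. Each $Z_l$ reaches one with probability at most $e^{-2a\varepsilon/3}$. By independence,

$$
\lim_{t\to\infty}I_t\ge c(Y_0)\big(1-ke^{-2a\varepsilon/3}\big).
$$

Since $c(Y_0)\ge\sin(\pi\varepsilon/2)$, the two bounds give

$$
h_{\{1,i\}}(x)\sim c_0e^{a(x_1+x_i)/2}c(x_1-x_i)
$$

uniformly in $x$. Eq. (9) follows from Eqs. (4) and (5), and Eq. (10) is a special case.

## 8. Proofs

**Proof of Proposition 1.** Let $\bar F(t)=\mathbb P(\tau>t)$, so that $\bar F(\tau)$ is uniform on $(0,1)$. By assumption,

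$$
F_i(u):=\mathbb P(\bar F(\tau)\le u,\ d=H_i)=\Pi_iu+o(u)\qquad\text{as }u\to0.
$$

Let $\beta_N(u)=N\binom{N-1}ju^j(1-u)^{N-1-j}$, which is a probability density. For $N>j+1$, independence and an integration by parts give

$$
\mathbb P(d_{n(N-j)}=H_i)=\int_0^1\beta_N\,dF_i=\Pi_i-\int_0^1\beta_N'(u)\big(F_i(u)-\Pi_iu\big)\,du .
$$

The beta integral gives $\int_0^1u|\beta_N'|\,du\le2j+1$. Also, $\beta_N'\to0$ uniformly on $[\varepsilon,1]$ for every $\varepsilon>0$. The last integral in the display therefore tends to zero. ∎

**Proof of Proposition 2.** We use the pointwise inequality

$$
\Big|\nabla\Big(\sum_lv_l^2\Big)^{1/2}\Big|^2\le\sum_l|\nabla v_l|^2.\tag{S9}
$$

Applied to the permuted copies of a test function, it shows that symmetric test functions suffice to compute $\lambda_r$. We can thus work on the chamber $y_1\ge\dots\ge y_r$. There, $\lambda_r$ is the infimum of

$$
\mathcal E(u)=\frac12\int\sum_{i=1}^r(\partial_iu)^2\,dg,\qquad \partial_i=\frac{\partial}{\partial y_i},
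$$

over Lipschitz functions $u$ of the gaps $g\in[0,\infty)^{r-1}$ that have bounded support, vanish for $g_1\ge1$, and satisfy $\int u^2\,dg=1$. Note that $\partial_1u=\partial u/\partial g_1$ and $\sum_i\partial_iu=0$.

If $f$ is Lipschitz, $f(1)=0$ and $0<\zeta<\pi$, then

$$
\int_0^1f'^2\ge\zeta^2\int_0^1f^2+\zeta\cot\zeta\;f(0)^2.\tag{S10}
$$

Indeed, the difference of the two sides is $\int_0^1\big(f'+\zeta\cot(\zeta(1-g))f\big)^2dg$.

By Cauchy–Schwarz, $\sum_i(\partial_iu)^2\ge\frac r{r-1}(\partial_1u)^2$. Eq. (S10) with $\zeta=\pi/2$ gives the lower bound on $\lambda_r$. For $r=2$ it is attained by $u=\sqrt2\cos(\pi g_1/2)$.

We next build a test function with one more alternative. Given $u$, put $\beta=\int_{\{g_1=0\}}u^2$, and suppose that $\beta>0$. The numbers $\int u\,\partial_iu$ sum to zero, and the first equals $-\beta/2$. Hence there is an $i\ge2$ with

$$
\kappa:=\frac12\int u\,\partial_iu\ge\frac\beta{4(r-1)}.
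$$

Attach a new coordinate $z\le y_i$ by setting

$$
v(y,z)=u(y)\sqrt{2\kappa}\,e^{-\kappa(y_i-z)}.
$$

This function has norm one, and its energy is

$$
\mathcal E(u)-\kappa\int u\,\partial_iu+\kappa^2=\mathcal E(u)-\kappa^2.
$$

Its domain is a union of chambers, one for each possible rank of $z$. Map each of them to the ordered chamber by permuting coordinates, and take the square root of the sum of squares of the resulting functions. The norm is preserved, and by Eq. (S9) the energy does not increase. Since $i\ge2$, the two leading coordinates are unchanged, so the result vanishes for $g_1\ge1$. After a cutoff at large $y_i-z$, we conclude that

$$
\lambda_{r+1}\le\mathcal E(u)-\frac{\beta^2}{16(r-1)^2}.\tag{S11}
$$

For $r=2$, the cosine has $\beta=2$, which gives $\lambda_2-\lambda_3\ge1/4$. In general, assume inductively that $\lambda_r\le\pi^2/4$, and take $u$ with $\mathcal E(u)\le\lambda_r+\varepsilon$. Eq. (S10) with $\zeta=5\pi/6$ yields

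$$
\frac{\pi^2}2+2\varepsilon\ge\int(\partial_1u)^2\ge\frac{25\pi^2}{36}-\frac{5\sqrt3\,\pi}6\,\beta .
$$

Thus $\beta\ge7\pi/(30\sqrt3)-O(\varepsilon)$, which exceeds $2/5$ for small $\varepsilon$. Inserting this in Eq. (S11) and letting $\varepsilon\to0$ gives the bound on $\lambda_r-\lambda_{r+1}$ and continues the induction. ∎

**Proof of Lemma 3.** We have the identities

$$
A_{r-1}-A_r=\frac{A_r-y_{(r)}}{r-1},\qquad A_r-A_{r+1}=\frac{A_r-y_{(r+1)}}{r+1}.
$$

On $R_r$, the first gives $A_r-y_{(r)}\le(r-1)L/2$ for $r\ge3$. The same bound holds for $r=2$, because $g_1<1\le L$. Hence $s_r\le r(A_r-y_{(r)})<k^2L$. If $r<k$, the second identity gives $A_r-y_{(r+1)}\ge(r+1)L/2$. Subtracting,

$$
g_r\ge L\quad\text{on }R_r,\qquad r<k.\tag{S12}
$$

Let $\vartheta(g)=\frac\pi2\min\{1,(2g/L-1)_+\}$, and define

$$
\chi_l=\sin\vartheta(g_l)\prod_{2\le q<l}\cos\vartheta(g_q)\quad(2\le l<k),\qquad \chi_k=\prod_{2\le q<k}\cos\vartheta(g_q).
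$$

Then $\sum_l\chi_l^2=1$ and $\frac12\sum_l|\nabla\chi_l|^2\le C_k/L^2$. For $v\in C_c^\infty(\Omega_k)$, the IMS localization identity [13] reads

$$
\int|\nabla v|^2=\sum_l\int|\nabla(\chi_lv)|^2-\int v^2\sum_l|\nabla\chi_l|^2.
$$

For $l<k$, the support of $\chi_lv$ lies in $\{g_l\ge L/2\}$. It splits into separated pieces according to the leading $l$-element set $S$. On each piece $y_S\in\Omega_l$. Applying the definition of $\lambda_l$ in the variables $y_S$ gives

$$
\frac12\int|\nabla(\chi_lv)|^2\ge\lambda_l\int\chi_l^2v^2,
$$

and this also holds for $l=k$. By Eq. (S12), $\chi_l=0$ on $R_r$ for $l>r$. Since $\lambda_l$ decreases with $l$, we get $\sum_l\lambda_l\chi_l^2\ge\lambda_r$ on $R_r$. Eq. (S2) follows by density. To obtain it on $\omega_k$, multiply a test function by a cutoff in $\bar y$ and let the width of the cutoff tend to infinity.

The eigenvalue statement is explicit for $k=2$. For $k\ge3$, choose $L$ with $\lambda_{k-1}-C_k/L^2>\lambda_k$. By Eq. (S2), on $\omega_k$,

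$$
-\tfrac12\Delta+(\lambda_{k-1}-\lambda_k)\mathbf 1_{R_k}\ge\lambda_{k-1}-C_k/L^2 .
$$

The set $R_k\cap\omega_k$ is bounded, so the added potential does not change the essential spectrum. Hence $\lambda_k$ lies below the essential spectrum and is an eigenvalue. Positivity of the heat kernel makes it simple, with a positive eigenfunction, and simplicity implies symmetry. Boundedness follows because the heat semigroup at time one maps $L^2$ into $L^\infty$. ∎

The next two proofs use the exponential weight method of Davies [14]. Let $u_t$ be the Dirichlet heat kernel of $\Omega_k$ or $\omega_k$ started at $x$. Let $\Phi$ be Lipschitz and bounded above, and put $v_t=e^\Phi u_t$. Integration by parts and Eq. (S2) give

$$
\frac12\frac d{dt}\|v_t\|_2^2=\frac12\int\big(|\nabla\Phi|^2v_t^2-|\nabla v_t|^2\big)\le\sum_r\int_{R_r}\Big(\frac{|\nabla\Phi|^2}2-\lambda_r+\frac{C_k}{L^2}\Big)v_t^2.\tag{S13}
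$$

For unbounded $\Phi$, we apply this to $\min\{\Phi,M\}$, whose gradient is no larger, integrate in time, and then let $M\to\infty$. The Gaussian bound gives

$$
\|v_1\|_2\le Ce^{\Phi(x)},\qquad \int e^\Phi u_t\le Ce^{\Phi(x)}\quad(t\le1).
$$

It therefore suffices to consider $t\ge1$ in both proofs.

**Proof of Theorem 4.** Separating off the average $\bar B$ contributes the factor $e^{a\bar x+a^2t/(2m)}$. We may thus take $x\in\omega_m$ and work with the heat kernel $u_t$ of $\omega_m$. Set $\tilde u_t=e^{\lambda_mt}u_t$. By the spectral theorem, $\|\tilde u_t\|_2\le C$ for $t\ge1$, and $\tilde u_t\to\psi_m(x)\psi_m$ in $L^2$.

Use Eq. (S13) with $m$ in place of $k$ and with $\Phi=\rho+\varepsilon|y|$, which is nonnegative on $\omega_m$. On $R_r$, the gradient of $\rho$ along $\omega_m$ has squared length $a^2(1/r-1/m)$. For $\tilde v_t=e^\Phi\tilde u_t$, the coefficient on $R_r$ is therefore at most

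$$
\gamma_r-\gamma_m+O(\varepsilon+L^{-2}).
$$

For small $\varepsilon$ and large $L$, this is at most $-\eta'<0$ for all $r<m$. The remaining set $R_m\cap\omega_m$ is bounded, so $\int_{R_m}\tilde v_t^2\le C\|\tilde u_t\|_2^2\le C$. Hence

$$
\frac12\frac d{dt}\|\tilde v_t\|_2^2\le-\eta'\|\tilde v_t\|_2^2+C,
$$

and $\|\tilde v_t\|_2\le Ce^{\Phi(x)}$ for $t\ge1$. By Cauchy–Schwarz, for every $M\ge0$,

$$
\int_{|y|\ge M}e^{ay_{(1)}}\tilde u_t\le Ce^{ax_{(1)}+\varepsilon|x|}\,\big\|e^{-\varepsilon|y|}\mathbf 1_{|y|\ge M}\big\|_2 .
$$

Since $|x|\le\sqrt m\,s_m(x)$, taking $M=0$ and $\varepsilon\le\delta/\sqrt m$ proves Eq. (S3). Fatou's lemma gives the integrability of $e^{ay_{(1)}}\psi_m$. The same display bounds the tails uniformly in $t$, so the $L^2$ convergence of $\tilde u_t$ implies Eq. (S4). ∎

**Proof of Lemma 5.** Define

$$
\Phi_0=\rho-\delta\big(A_m-y_{(m+1)}\big)+2\delta\big(s_m-k^2L\big)_+ .
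$$

Since $g_m\le A_m-y_{(m+1)}\le g_m+s_m$, we have

$$
C^{-1}G\le e^{\Phi_0}\le C\widehat G\quad\text{on }\Omega_k.
$$

On $R_m$ we have $s_m<k^2L$, so almost everywhere on that set

$$
|\nabla\Phi_0|^2=\frac{(a-\delta)^2}m+\delta^2.
$$

This is strictly less than $a^2/m$ for small $\delta>0$. On $R_r$ with $r\ne m$, we have $|\nabla\Phi_0|\le a/\sqrt r+5\delta$ and $\gamma_r<\gamma$. None of these gradient bounds depends on $L$.

Choose $\delta$ small, then $L$ large and $\varepsilon$ small. For $\Phi=\Phi_0+\varepsilon|y-x|$, every coefficient in Eq. (S13) is then at most $\gamma-\eta$, for some $\eta>0$ independent of $x$. Thus

$$
\|e^\Phi u_t\|_2\le Ce^{(\gamma-\eta)t}e^{\Phi_0(x)}.
$$

Cauchy–Schwarz against $e^{-\varepsilon|y-x|}$ gives $K_te^{\Phi_0}\le Ce^{(\gamma-\eta)t}e^{\Phi_0}$, and the lemma follows. ∎

**Proof of Theorem 6.** If $m=k$, then $h_S=\varphi$, and the result follows from Eq. (S1) and Theorem 4. Assume that $m<k$, and take $\delta$ and $\eta$ from Lemma 5.

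*Step 1: The leading set stops changing.* For an $m$-element set $S$, an integer $T\ge0$ and $t>T$, define the events

$$
U_S(t)=\{\tau>t,\ S\text{ leads at }B(t)\},\qquad V_S(T,t)=U_S(T)\cap\{B_S\in\Omega_m\text{ on }[T,t]\}.
$$

The second event ignores the alternatives outside $S$ after time $T$. We claim that

$$
\mathbb E_x\big[e^{a\max B_S(t)};\ U_S(t)\,\triangle\,V_S(T,t)\big]\le C\widehat G(x)\,e^{\gamma t-\eta T}.\tag{S14}
$$

Call $\sigma$ a *contact time* if $\min B_S(\sigma)=\max B_{S^c}(\sigma)$. Whenever $\min B_S\ge\max B_{S^c}$, the conditions $B\in\Omega_k$ and $B_S\in\Omega_m$ are equivalent. The two events therefore agree on paths with no contact time in $[T,t]$.

On the symmetric difference, let $\sigma$ be the last contact time in $[T,t]$ if $U_S(t)$ occurs, and the first if $V_S(T,t)$ occurs. In both cases $\tau>\sigma$, and $B_S\in\Omega_m$ on $[\sigma,t]$. Hence, for some integer $n$ with $T\le n<t$, and with $n'=\min\{n+1,t\}$, the following three conditions hold:

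1. $\tau>n$.
2. There is a contact time in $[n,n']$.
3. $B_S\in\Omega_m$ on $[n',t]$.

Condition on the path up to time $n'$. By Eq. (S3), the conditional expectation of $e^{a\max B_S(t)}$ on the third event is at most

$$
Ce^{\gamma(t-n)}e^{\Psi(B(n'))},\qquad \Psi(y)=a\max y_S+\delta(\max y_S-\min y_S).
$$

At a contact time, $g_m=0$ and $e^\Psi=G$. Both $\Psi$ and $\ln G$ are Lipschitz on $\mathbb R^k$. On the second event, therefore,

$$
e^{\Psi(B(n'))}\le G(B(n))\exp\Big(C\sup_{n\le s\le n+1}|B(s)-B(n)|\Big).
$$

The last factor is independent of the path up to time $n$, and its mean is a finite constant. The contribution of $n$ is thus at most $Ce^{\gamma(t-n)}K_nG(x)$. By Lemma 5, this is at most $C\widehat G(x)e^{\gamma t-\eta n}$. Summing over $n\ge T$ proves Eq. (S14).

*Step 2: Construction of $h_S$.* Since $K_s^{(m)}\varphi=e^{\gamma s}\varphi$,

$$
h_S^t(x)=e^{-\gamma t}\mathbb E_x[\varphi(B_S(t));U_S(t)],\qquad h_S^T(x)=e^{-\gamma t}\mathbb E_x[\varphi(B_S(t));V_S(T,t)].
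$$

As $\varphi(y_S)\le Ce^{a\max y_S}$, Eq. (S14) gives

$$
|h_S^t-h_S^T|\le C\widehat Ge^{-\eta T}.
$$

So $h_S^t$ converges, and the case $T=0$ gives Eq. (S6). That case also gives $h_S^t(y)\le Ce^{C|y|}$ uniformly in $t$. We can therefore pass to the limit in $K_1h_S^t=e^\gamma h_S^{t+1}$ to get $K_1h_S=e^\gamma h_S$.

By Eq. (S6), $h_S$ is positive on an open set on which $y_S$ lies in a small ball and the other coordinates are very negative. The kernel of $K_1$ is positive, so $h_S>0$ everywhere.

*Step 3: The decision.* Let $f=e^{ay_1}p_i$. Let $f_S=e^{ay_1}p_i^S$ if $1\in S$, and $f_S=0$ otherwise. We claim that, whenever $S$ leads at $y\in\Omega_k$,

$$
|f(y)-f_S(y_S)|\le Ce^{ay_{(1)}-ag_m}\le CG(y).\tag{S15}
$$

If $1\notin S$, this follows from $y_1\le y_{(1)}-g_m$. If $1\in S$, run the full and the restricted decision rules on the same path $X$ started at $y$. They agree if $X_l<X_1-1$ at all times for every $l\notin S$. Each $X_1-X_l$ starts at or above $g_m$ and has drift $a$ and variance $2t$. It ever falls to one or below with probability at most $e^{-a(g_m-1)}$. This proves Eq. (S15).

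At any fixed $t>0$, exactly one $m$-element set leads almost surely. Combining Eq. (S15), Lemma 5 and Eq. (S14), we obtain for $t>T$

$$
e^{-\gamma t}K_tf(x)=\sum_Se^{-\gamma T}\,\mathbb E_x\Big[e^{-\gamma(t-T)}K^{(m)}_{t-T}f_S\big(B_S(T)\big);\ U_S(T)\Big]+O\big(\widehat G(x)e^{-\eta T}\big).
$$

Let $t\to\infty$ with $T$ fixed. By Eq. (S4), with Eq. (S3) supplying an integrable bound, the sum tends to

$$
\sum_Sh_S^T(x)\int_{\omega_m}\psi_mf_S.
$$

Letting $T\to\infty$ and using Eq. (S1) gives Eq. (S5). The case $T=0$, together with Eq. (S3), gives the uniform bound on compact sets. ∎
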